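# Constant-Competitive Policy for Age of Information at Every Common Violation Probability in Multi-Source M/G/1 Queuing Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ sources with Poisson update generation that share one non-preemptive channel, where each source has its own arbitrary transmission delay distribution. We ask which thresholds $\boldsymbol\alpha$ on the age of information (AoI) can be met if each source may exceed its threshold for only a fraction $\varepsilon$ of the time. For every common tolerance $\varepsilon\le1/4$, we determine this capacity region up to an absolute constant. Three explicit conditions are necessary under any policy, and when they hold, a deadline policy that knows only $\boldsymbol\alpha$ meets $514\boldsymbol\alpha$ at the same tolerance. A multi-level version matches, after a constant rescaling, the worst normalized AoI tail of every policy that meets $\boldsymbol\alpha$ at tolerance $1/4$. Hence one policy is constant-competitive for all moments of the AoI at once. For arbitrary feasible source-dependent tail targets, the policy loses a factor $O(\log\log(1/\varepsilon))$ at each tolerance $\varepsilon\le1/4$. In that setting, we show that checking the three conditions at each tolerance separately does not characterize feasibility up to any constant.

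## I. Introduction

In remote control and monitoring, harm is done during the rare periods when the monitor's information is very old. Specifications for such systems therefore bound the fraction of time for which the *age of information* (AoI) [1] of each source exceeds a threshold. A designer needs to know which specifications a shared channel can support, and which policy supports them.

We consider these questions in the multi-source M/G/1 model of Saurav [2]. Each source generates updates as a Poisson process, one update is transmitted at a time without preemption, and each source has a general delay distribution. Saurav defined the capacity region for *average* AoI, and sought a simple policy that attains every point of it within a constant factor, whatever the shapes of the delay distributions. We pursue this goal for the *distribution* of the AoI, and obtain the following results.

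1. For any tolerance $\varepsilon\le1/4$ common to all sources, three explicit conditions determine the capacity region within a factor $514$ (Theorem 1). The factor does not depend on $N$, $\varepsilon$, the generation rates or the delay distributions. The policy knows only the thresholds.
2. One policy is competitive at all tolerances simultaneously, against every policy that meets the thresholds at tolerance $1/4$ (Theorem 2). This covers every continuous nondecreasing penalty of the normalized AoI. For $p$-th moments, it gives a constant independent of $p$.
3. When each source has its own feasible tail target, the policy loses at most a factor $514\log_2\log_2(1/\varepsilon)$ at tolerance $\varepsilon\le1/4$ (Theorem 3). In this setting the three conditions, checked at each tolerance, can be off by a factor $\Omega(\log^*(1/\varepsilon_{\min}))$ (Theorem 4). Here $\varepsilon_{\min}$ is the smallest tolerance and $\log^*$ is the iterated logarithm.

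Most earlier competitive guarantees concern average AoI. In slotted models, the ratios $2$ and $4$ were obtained in [3] and [4]. For general delays, the ratios $3$ and $4$ are stated in [2] and [5] for randomized policies that make their picks back to back. As stated, these two bounds fail when delays are highly variable (Section VI), and we do not use them. Optimality results beyond the mean are known when the sources have a common delay distribution and symmetric penalties [6], [7].

Violation tolerances for saturated sources are studied in [8]. The works [9], [10] bound peak-AoI violation probabilities of particular policies, for periodic sources with a common light-tailed delay distribution. To our knowledge, no earlier result compares violation probabilities with those of all adaptive policies under arbitrary heterogeneous delays.

The main difficulty lies in the converse. An adaptive policy can react to a few long transmissions by suspending some sources, so a large deviation estimate for one schedule does not bound the optimum. We tilt the delay distributions inside a short time window. The transmissions must fit in the window, so the likelihood ratio is bounded on every sample path, whatever the policy does. The resulting condition is the one that a Chernoff bound for deadline scheduling needs.

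Several ingredients are classical. Our effective delay is a truncated effective bandwidth [11], in the spirit of [12]. The busy-interval argument comes from earliest-deadline-first scheduling [13], [14]. With one level, our policy is essentially the Deadline-Driven strategy that Kuszmaul [15] analysed for deterministic unit jobs. The use of several levels is inspired by mixed-criticality scheduling [16]. Our constants are large, and we have not optimized them.

Section II gives the model, and Section III the necessary conditions. Section IV presents the policy and the two main theorems. Section V treats source-dependent targets, and Section VI gives examples. The longer proofs are in the appendices.

## II. System Model

There are $N<\infty$ sources and one monitor. Source $\ell$ generates packets as a Poisson process with mean inter-generation time $\mu_\ell$. We allow $\mu_\ell=0$, meaning that a new packet is always available, and then set $e^{-y/\mu_\ell}=0$ for $y>0$. A transmission by source $\ell$ occupies the channel for a delay $d_\ell\sim\mathcal D_\ell$ and cannot be preempted. Here $\mathcal D_\ell$ is any distribution on $[0,\infty)$.

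The AoI $\Delta_\ell(t)$ equals $t$ minus the generation time of the newest packet of source $\ell$ received by time $t$. We take $\Delta_\ell(0)=0$.

**Definition 1.** Number the transmissions in order. Let the $n$-th have start time $v_n$, source $k_n$ and delay $d^{(n)}$, with $v_n=\infty$ if there is none. Let $\mathcal G_n$ be generated by all generation times, the scheduler's private randomness and $d^{(1)},\dots,d^{(n)}$. A *policy* chooses $v_n$, $k_n$ and a packet generated by time $v_n$, all as functions of $\mathcal G_{n-1}$. We require $v_{n+1}\ge v_n+d^{(n)}$ and $v_n\to\infty$ almost surely. Given $\mathcal G_{n-1}$, the delay $d^{(n)}$ has law $\mathcal D_{k_n}$. The set of policies is $\Pi$.

Policies in $\Pi$ may idle, randomize, know the distributions and even foresee the generation times. The policy that we propose is causal.

For $\pi\in\Pi$, the expected fraction of $[0,T]$ during which source $\ell$ exceeds a threshold $x$ is
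$$F^\pi_{\ell,T}(x)=\frac1T\int_0^T\mathbb P_\pi(\Delta_\ell(t)>x)\,dt .$$
Let $F^\pi_\ell(x)$ and $\underline F^\pi_\ell(x)$ be its upper and lower limits as $T\to\infty$. All three are $0$ at $x=\infty$.

**Definition 2.** The *capacity region at tolerance* $\varepsilon$ is
$$\mathcal C_\varepsilon=\{\boldsymbol\alpha\in(0,\infty)^N:\ \exists\pi\in\Pi\text{ such that }F^\pi_\ell(\alpha_\ell)\le\varepsilon\text{ for all }\ell\}.$$
A policy that takes $\boldsymbol\alpha$ as input is *$c$-competitive at tolerance* $\varepsilon$ if it achieves $F_\ell(c\alpha_\ell)\le\varepsilon$ for all $\ell$ whenever $\boldsymbol\alpha\in\mathcal C_\varepsilon$.

## III. Capacity Region $\mathcal C_\varepsilon$

For $\theta,s>0$, define the *effective delay* of source $k$ as
$$\gamma_k(\theta,s)=\frac1\theta\ln\mathbb E\,e^{\theta\min(d_k,s)}.$$
It is nondecreasing in $s$, and it is at least $\mathbb E\min(d_k,s)$ by Jensen's inequality. For $\mathbf a\in(0,\infty]^N$, define the *blocking function*
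$$B_{\mathbf a}(y)=\sum_{k:\,a_k<\infty}\frac{\mathbb E(d_k-y)^+}{a_k}.$$
We say that $\mathbf a$ satisfies the *load condition at tolerance* $\varepsilon$ if
$$\sum_{k:\,a_k\le s}\frac1{a_k}\,\gamma_k\!\left(\frac{\ln(1/\varepsilon)}{8s},\,s\right)\le4\qquad\text{for every }s>0.\tag{1}$$

**Lemma 1.** Let $0<\varepsilon\le1/4$ and $\mathbf a\in(0,\infty]^N$. Suppose that $\pi\in\Pi$ has $F_k^\pi(a_k)\le\varepsilon$ for all $k$. Then $\mathbf a$ satisfies (1). Moreover, for every $\ell$ and $y>0$,
$$e^{-y/\mu_\ell}\le\underline F^\pi_\ell(y)\qquad\text{and}\qquad B_{\mathbf a}(y)\le\tfrac43\,\underline F^\pi_\ell(y).\tag{2}$$

*Proof:* See Appendix A. ∎

Write $\alpha_{\min}=\min_\ell\alpha_\ell$. Taking $\mathbf a=\boldsymbol\alpha$ and $y=\alpha_\ell$ gives the following.

**Corollary 1.** Let $0<\varepsilon\le1/4$. If $\boldsymbol\alpha\in\mathcal C_\varepsilon$, then

1. $\alpha_\ell\ge\mu_\ell\ln(1/\varepsilon)$ for every $\ell$;
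2. $B_{\boldsymbol\alpha}(\alpha_{\min})\le4\varepsilon/3$;
3. $\boldsymbol\alpha$ satisfies the load condition (1) at tolerance $\varepsilon$.

The conditions correspond to three causes of a violation. The source may generate nothing, one long transmission may block the channel, or many moderately long transmissions may overload it.

## IV. Deadline Policy $\pi_D$

The input of $\pi_D$ is a *table* of numbers $0<a_{\ell,0}\le a_{\ell,1}\le\cdots\le\infty$, with $a_{\ell,0}<\infty$. Its $i$-th column is $\mathbf a_i=(a_{1,i},\dots,a_{N,i})$. Put $A_{\ell,i}=\sum_{h=0}^ia_{\ell,h}$ and $A_{\ell,-1}=0$. Define the release and deadline offsets
$$\rho_{\ell,i}=256A_{\ell,i-1}+128a_{\ell,i},\qquad\delta_{\ell,i}=256A_{\ell,i}.$$
They satisfy
$$\rho_{\ell,i}\ge128a_{\ell,i},\qquad\delta_{\ell,i}=\rho_{\ell,i}+128a_{\ell,i}\le\rho_{\ell,i+1}.\tag{3}$$

A *visit* to a source transmits its newest packet. If the monitor already has that packet, the visit takes zero time. Let $\sigma_\ell(t)$ be the start time of the last visit to $\ell$ completed by time $t$, or $0$ if there is none. The *level* of source $\ell$ is the largest $i$ with $t-\sigma_\ell(t)\ge\rho_{\ell,i}$. If there is no such $i$, the source is *dormant*.

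> **Algorithm 1: Deadline policy $\pi_D$.** Whenever the channel is free:
>
> 1. If all sources are dormant, idle.
> 2. Otherwise, let $i$ be the highest level of any source. Among the sources at level $i$, visit the one with the earliest deadline $\sigma_\ell+\delta_{\ell,i}$, breaking ties by index.

Dormancy limits how often the channel is exposed to a long delay. That waiting can help was first shown for a single source in [17]. We use the superscript $D$ for quantities under $\pi_D$.

**Lemma 2.** Suppose that column $\mathbf a_i$ satisfies the load condition at a tolerance $\varepsilon\in(0,1/4]$. Then for every $\ell$, $y>0$ and $T>0$,
$$F^D_{\ell,T}(256A_{\ell,i}+258y)\le\frac{B_{\mathbf a_0}(y)}{16}+\frac{\varepsilon^2}{100}+e^{-2y/\mu_\ell}.\tag{4}$$

*Proof:* See Appendix B. ∎

**Corollary 2.** Let $0\le\varepsilon\le1/4$. Suppose that $\pi\in\Pi$ has $F^\pi_k(a_{k,0})\le1/4$ and $F_k^\pi(a_{k,i})\le\varepsilon$ for all $k$. Then for every $\ell$, $y\ge a_{\ell,0}$ and $T>0$,
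$$F^D_{\ell,T}(256A_{\ell,i}+258y)\le\frac{\underline F^\pi_\ell(y)}3+\frac{\varepsilon^2}{100}.\tag{5}$$

*Proof:* Let $\varepsilon>0$. Lemma 1 applied to $\mathbf a_i$ gives the hypothesis of Lemma 2. Put $\phi=\underline F^\pi_\ell(y)\le1/4$. Lemma 1 applied to $\mathbf a_0$ bounds the first and last terms of (4) together by $\phi/12+\phi^2\le\phi/3$. For $\varepsilon=0$, take a limit. ∎

Our first main result is that the conditions of Corollary 1 are sufficient up to a constant.

**Theorem 1.** Run $\pi_D$ with $a_{\ell,0}=\alpha_\ell$ and $a_{\ell,i}=\infty$ for $i\ge1$. If $\boldsymbol\alpha$ satisfies the three conditions of Corollary 1 for some $\varepsilon\in(0,1/4]$, then
$$F^D_{\ell,T}(514\alpha_\ell)\le\varepsilon\qquad\text{for all }\ell\text{ and }T.$$
In particular, $\pi_D$ is $514$-competitive at every tolerance $\varepsilon\in[0,1/4]$.

*Proof:* Apply (4) with $i=0$ and $y=\alpha_\ell$. Since $B_{\boldsymbol\alpha}$ is nonincreasing, the right side is at most $\varepsilon/12+\varepsilon^2/100+\varepsilon^2\le\varepsilon$. Corollary 1 then gives competitiveness for $\varepsilon>0$. The case $\varepsilon=0$ follows because the policy does not depend on $\varepsilon$. ∎

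With infinitely many levels, one policy handles all tolerances at once. For a function $f$ and a scale $c$, write
$$J^\pi(f,c)=\max_\ell\ \limsup_{T\to\infty}\frac1T\int_0^T\mathbb E_\pi f\!\left(\frac{\Delta_\ell(t)}{c\,\alpha_\ell}\right)dt .$$
Also let $\|\Delta_\ell\|^\pi_p=\limsup_{T}\big(\frac1T\int_0^T\mathbb E_\pi\Delta_\ell(t)^p\,dt\big)^{1/p}$.

**Theorem 2.** Run $\pi_D$ with $a_{\ell,i}=2^i\alpha_\ell$. Let $\pi\in\Pi$ be any policy with $F^\pi_k(\alpha_k)\le1/4$ for all $k$.

(a) For every $x\ge1$,
$$\max_\ell F^D_\ell(1282\,x\alpha_\ell)\le\max_\ell F_\ell^\pi(x\alpha_\ell).$$

(b) For every continuous nondecreasing $f:[0,\infty)\to[0,\infty)$,
$$J^D(f,1282)\le f(1)+\tfrac12J^\pi(f,1).$$

(c) For every $p\in[1,\infty)$, if some policy has $\|\Delta_\ell\|_p\le\alpha_\ell/4$ for all $\ell$, then $\|\Delta_\ell\|^D_p\le1443\,\alpha_\ell$ for all $\ell$.

*Proof:* Let $G(x)=\max_kF^\pi_k(x\alpha_k)$. For $x\ge1$, choose $i\ge0$ with $x\le2^i<2x$. Then $A_{\ell,i}\le4x\alpha_\ell$ and $F^\pi_k(a_{k,i})\le G(x)\le1/4$. Corollary 2 with $y=x\alpha_\ell$ gives, for every $T$,
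$$F^D_{\ell,T}(1282\,x\alpha_\ell)\le\frac{\underline F^\pi_\ell(x\alpha_\ell)}3+\frac{G(x)^2}{100}.\tag{6}$$
This proves (a).

For (b), assume that $J=J^\pi(f,1)$ is finite. For $w\ge f(1)$, let $x_w=\sup\{x:f(x)\le w\}\in[1,\infty]$. Then $f(x)>w$ if and only if $x>x_w$. Markov's inequality gives $G(x_w)\le\min(1/4,J/w)$, and Fatou's lemma gives $\int_{f(1)}^\infty\underline F^\pi_\ell(x_w\alpha_\ell)\,dw\le J$. Integrating (6) at $x=x_w$ over $w\ge f(1)$ yields
$$J^D(f,1282)\le f(1)+\frac J3+\frac1{100}\int_0^\infty\min\left(\frac14,\frac Jw\right)^2dw=f(1)+\frac J3+\frac J{200}.$$

For (c), the given policy has $F_k(\alpha_k)\le4^{-p}\le1/4$ by Markov's inequality. Part (b) with $f(x)=x^p$ gives $J^D(f,1282)\le9/8$, and $1282\cdot9/8<1443$. ∎

The policy in Theorem 2 is not told $x$, $f$ or $p$, nor whether the delays are bounded, light-tailed or heavy-tailed. With $p=1$ and input $4\boldsymbol\alpha$, it is constant-competitive for the average-AoI problem of [2].

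## V. Source-Dependent Tail Targets

A *tail target* for source $\ell$ is a nonincreasing function $q_\ell:(0,1/4]\to(0,\infty]$ with $q_\ell(1/4)<\infty$. The targets are *feasible* if one policy $\pi\in\Pi$ has $F^\pi_\ell(q_\ell(\varepsilon))\le\varepsilon$ for all $\ell$ and $\varepsilon$. A single requirement $(\alpha_\ell,\varepsilon_\ell)$ corresponds to $q_\ell(\varepsilon)=\alpha_\ell$ for $\varepsilon\ge\varepsilon_\ell$, and $q_\ell(\varepsilon)=\infty$ otherwise.

**Theorem 3.** Suppose that the targets are feasible. Run $\pi_D$ with $a_{\ell,i}=q_\ell(\tau_i)$, where $\tau_i=2^{-2^{i+1}}$. Then for all $\ell$, $T$ and $\varepsilon\in(0,1/4]$,
$$F^D_{\ell,T}\big(514\,\log_2\log_2(1/\varepsilon)\;q_\ell(\varepsilon)\big)\le\varepsilon .$$
If a source has $q_\ell(\varepsilon^2)\ge(1+\eta)q_\ell(\varepsilon)$ for some $\eta>0$ and all $\varepsilon$, then its factor can be replaced by $514+256/\eta$.

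*Proof:* Assume $q_\ell(\varepsilon)<\infty$, and choose $i$ with $\tau_i^2<\varepsilon\le\tau_i$. Apply Corollary 2 with tolerance $\tau_i$ and $y=q_\ell(\varepsilon)$. The right side of (5) is at most $\varepsilon/3+\varepsilon/100$. Also $A_{\ell,i}\le(i+1)y$ and $i+1\le\log_2\log_2(1/\varepsilon)$. Under the growth assumption, a geometric sum gives $A_{\ell,i}\le(1+1/\eta)y$. ∎

For example, exponential tail targets with arbitrary source-dependent rates have $\eta=1$.

**Remark 1.** Suppose that each source has one requirement $(\alpha_\ell,\varepsilon_\ell)$, that these are jointly feasible, and that the tolerances take $L$ distinct values in $[0,1/4]$. Use one level per value, in decreasing order. Set $a_{\ell,i}=\alpha_\ell$ if $\varepsilon_\ell$ is at most the value of level $i$, and $a_{\ell,i}=\infty$ otherwise. Corollary 2 then gives the factor $514L$.

If requirements $(\alpha_\ell,\varepsilon_\ell)$ are feasible, then for each $\varepsilon\in(0,1/4]$ the sources with $\varepsilon_\ell\le\varepsilon$ satisfy the conditions of Corollary 1 at tolerance $\varepsilon$. In contrast to Theorem 1, these conditions are not sufficient up to any constant.

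**Theorem 4.** For every integer $m\ge14$, there is a system with requirements $(\alpha_\ell,\varepsilon_\ell)$ and $\log^*(1/\varepsilon_{\min})=O(m)$ that has the following two properties.

(a) For every $\varepsilon\in(0,1/4]$, the sources with $\varepsilon_\ell\le\varepsilon$ satisfy the three conditions of Corollary 1 at tolerance $\varepsilon$.

(b) With $c=(m-2)/12$, no policy has $F_\ell(c\alpha_\ell)\le\varepsilon_\ell$ for all $\ell$.

*Proof:* See Appendix C. ∎

## VI. Examples

**Back-to-back picks fail even for average AoI.** Take $N=1$ and $\mu=1$. Let the delay be $K\ge2$ with probability $K^{-2}$, and $0$ otherwise. Whenever the channel is free, the policies of [2] and [5] either transmit or idle for a sampled delay. Time is therefore covered by intervals of length $K$. Within each, the AoI is at least the time since the interval began, so the average AoI is at least $K/2$.

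Now transmit the newest packet or idle in the same way, but wait one extra time unit after each pick. By renewal reward, the average AoI is at most
$$\mu+\mathbb Ed+\frac{\mathbb E(1+d)^2}{2\,\mathbb E(1+d)}\le2+\frac2K\le3 .$$
The competitive ratio of those policies is thus unbounded. The proof in [2] bounds a packet's waiting time by the inter-pick interval containing its generation time, but does not account for the length bias of that interval.

**Fixed pick probabilities fail for tails.** Take two sources with $\mu_\ell=0$ and unit delays. Alternating between them keeps both AoIs at most $3$. Under independent picks with fixed probabilities, some source has $F_\ell(x)\ge2^{-x}$ for every positive integer $x$. The loss at tolerance $\varepsilon$ is $\Omega(\log(1/\varepsilon))$.

**Mean delays cannot replace effective delays.** Take $N$ sources with $\mu_\ell=0$, whose delay is $1$ with probability $1/N$ and $0$ otherwise. The common threshold $\alpha=1$ satisfies conditions 1 and 2 for every $\varepsilon$, and $\sum_k\mathbb Ed_k/\alpha=1$. As $\varepsilon\to0$, however, (1) at $s=\alpha$ forces any common threshold $\alpha\ge1$ to be at least $(1-o(1))N/4$.

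## VII. Conclusion

For a common tolerance of at most $1/4$, we determined the AoI capacity region of the multi-source M/G/1 model up to an absolute constant. A deadline policy attains it without any statistical knowledge. Its multi-level version is constant-competitive for all moments at once.

For arbitrary source-dependent targets, we did not obtain a constant factor. The gap between our conditions and feasibility is at most of order $\log\log(1/\varepsilon_{\min})$, and can be at least of order $\log^*(1/\varepsilon_{\min})$. Closing this gap and reducing the constants are open problems.

## Appendix A: Proof of Lemma 1

Let $R_k[u,u')$ be the number of transmissions of source $k$ that start in $[u,u')$, and let $|\cdot|$ denote Lebesgue measure. For any $u,a>0$,
$$a\,R_k[u,u')\ge\big|\{t\in[u+a,u'):\Delta_k(t)\le a\}\big|.\tag{7}$$
Indeed, at such a time $t$ the monitor holds a packet generated at or after $t-a>0$. Its transmission started in $[t-a,t]\subset[u,u')$. Each transmission accounts in this way for a set of times of measure at most $a$.

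### A. Proof of (2)

If $t>y$ and source $\ell$ generates nothing in $[t-y,t]$, then $\Delta_\ell(t)>y$. This gives the first inequality.

For finite $a_k$, (7) and $F_k^\pi(a_k)\le1/4$ give $\mathbb ER_k[0,T)\ge(3/4-o(1))T/a_k$. Fix $M>0$. At any time $t$ with $v_n+y<t<v_n+\min(d^{(n)},M)$, every received packet was generated by time $v_n$, so $\Delta_\ell(t)>y$. For $v_n<T$, these intervals are disjoint and lie in $[0,T+M]$. Since $v_n$ and $k_n$ are $\mathcal G_{n-1}$-measurable,
$$(T+M)\,F^\pi_{\ell,T+M}(y)\ge\sum_k\mathbb ER_k[0,T)\cdot\mathbb E(\min(d_k,M)-y)^+ .$$
Divide by $T$, take the lower limit as $T\to\infty$, and then let $M\to\infty$. This gives the second inequality.

### B. Proof of the load condition

Fix $s>0$. Put $\theta=\ln(1/\varepsilon)/(8s)$ and $\gamma_k=\gamma_k(\theta,s)\ge0$. For $u>0$, let $I_n=\mathbf 1\{u\le v_n<u+3s\}$. Every transmission that starts in this window, except possibly the last, also ends in it. Hence, on every sample path,
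$$\sum_nI_n\min(d^{(n)},s)\le4s.\tag{8}$$

Define
$$M_n=\exp\Big(\theta\sum_{r\le n}I_r\big(\min(d^{(r)},s)-\gamma_{k_r}\big)\Big).$$
This is a $(\mathcal G_n)$-martingale with mean $1$. By (8), it is bounded by $e^{4\theta s}=\varepsilon^{-1/2}$. Its limit is therefore the density of a probability measure $\mathbb Q_u$ with $\mathbb Q_u\le\varepsilon^{-1/2}\,\mathbb P$.

Under $\mathbb Q_u$, given $\mathcal G_{n-1}$ and on $\{I_n=1,k_n=k\}$, the delay $d^{(n)}$ has the law $\mathcal D_k$ tilted by $e^{\theta\min(d,s)}$. Let $\psi(\vartheta)=\ln\mathbb Ee^{\vartheta\min(d_k,s)}$. The tilted mean of $\min(d^{(n)},s)$ is $\psi'(\theta)$. As $\psi$ is convex and $\psi(0)=0$, this mean is at least $\psi(\theta)/\theta=\gamma_k$. Taking the $\mathbb Q_u$-expectation of (8) gives
$$\sum_k\gamma_k\,\mathbb E_{\mathbb Q_u}R_k[u,u+3s)\le4s .$$

Keep only the sources with $a_k\le s$. Using (7) and $\mathbb Q_u\le\varepsilon^{-1/2}\mathbb P$, we obtain
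$$\sum_{k:\,a_k\le s}\frac{\gamma_k}{a_k}\left(2s-\varepsilon^{-1/2}\int_{u+s}^{u+3s}\mathbb P(\Delta_k(t)>a_k)\,dt\right)\le4s .$$
Average over $u\in(0,T]$ and let $T\to\infty$. The average of each integral has upper limit at most $2s\varepsilon$. So the average of each bracket has lower limit at least $2s(1-\sqrt\varepsilon)\ge s$, and (1) follows. ∎

## Appendix B: Proof of Lemma 2

Fix $i$ and $y$, and put $b=2y$. Call a visit *long* if it lasts more than $b$. Let
$$E_t=\{t-\sigma_\ell(t)>\delta_{\ell,i}+128b\ \text{ for some }\ell\}.$$
For $z>0$, call a visit *$(t,z)$-counted* if it starts in $(t-128z,t]$, its source $k$ has $a_{k,i}\le z$, and that source has level at least $i$ when the visit starts. Let $V(t,z)$ be the sum of $\min(\text{duration},b)$ over these visits.

**Proposition 1.** On $E_t$, at least one of the following holds.

(i) For some $s\in(0,t]$, long visits cover more than $s/4$ of $(t-s,t]$.

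(ii) For some $n\ge1$, $V(t,2^nb)>32\cdot2^nb$.

*Proof:* Consider a decision made at a time $u\le t$, and let $\sigma_k$ denote the values in force at that decision. Call source $k$ *due* if
$$\sigma_k+\rho_{k,i}\le u\qquad\text{and}\qquad\sigma_k+\delta_{k,i}\le t .$$

If some source $k$ is due, then the source $k'$ that $\pi_D$ visits is also due. To see this, note that $k'$ has level at least $i$. If its level exceeds $i$, then (3) gives $\sigma_{k'}+\delta_{k',i}\le u\le t$. If its level equals $i$, then $k$ also has level $i$, and the deadline of $k'$ is no later than that of $k$.

Call $u\le t$ a *slack time* if $\pi_D$ idles at $u$, or starts a visit at $u$ to a source that is not due. By the previous paragraph, no source is due at such a decision. Time $0$ is slack. Let $t_0$ be the supremum of the slack times, and put $s=t-t_0$.

Let $\ell$ be a source that witnesses $E_t$. At any decision in $[\sigma_\ell(t)+\rho_{\ell,i},\,t]$, the last visit to $\ell$ started at $\sigma_\ell(t)$, because a later one would have been completed by time $t$. So $\ell$ is due at all these decisions. Hence $t_0\le\sigma_\ell(t)+\rho_{\ell,i}$, and $s>128b$.

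The channel never idles in $(t_0,t]$, and every visit that starts there is to a due source. Let $k$ be such a source, and let $\sigma\le t_0$ be the value of $\sigma_k$ just before its first visit in $(t_0,t]$. Then $\sigma+\delta_{k,i}\le t$. If $\sigma+\rho_{k,i}<t_0$, there would be a slack time in $(\sigma+\rho_{k,i},t_0]$ at which $k$ is due, which is impossible. Therefore
$$128a_{k,i}=\delta_{k,i}-\rho_{k,i}\le s.\tag{9}$$

Suppose that (i) fails. The interval $(t_0,t]$ is covered by the visits that start in it and at most one earlier visit. Long visits cover at most $s/4$ of it. The earlier visit, if it is not long, covers at most $b<s/4$. So the visits that start in $(t_0,t]$ and are not long have total duration more than $s/2$.

Choose $n\ge1$ such that $z=2^nb$ satisfies $64z<s\le128z$. By (9), all of these visits are $(t,z)$-counted. Thus $V(t,z)>s/2>32z$. ∎

**Proposition 2.** The expected measure of the set of times $t\in[0,T]$ at which (i) holds is at most $TB_{\mathbf a_0}(y)/16$.

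*Proof:* The one-sided Hardy–Littlewood maximal inequality [18] states that, for a measurable set $H\subset\mathbb R$ and $\beta>0$,
$$\big|\{t:\ |H\cap(t-s,t]|>\beta s\text{ for some }s>0\}\big|\le|H|/\beta .$$
Apply it with $\beta=1/4$ and with $H$ the part of $[0,T]$ covered by long visits. Because of dormancy, at most $T/(128a_{k,0})$ visits to source $k$ start in $[0,T]$. Also $d\,\mathbf 1\{d>2y\}\le2(d-y)^+$. Hence
$$4\,\mathbb E|H|\le4\sum_k\frac{T}{128a_{k,0}}\cdot2\,\mathbb E(d_k-y)^+=\frac{TB_{\mathbf a_0}(y)}{16}.\qquad∎$$

**Proposition 3.** For every $t$, the probability that (ii) holds is at most $\varepsilon^2/100$.

*Proof:* Fix $z=2^nb$. By (3), counted visits to source $k$ start at least $128a_{k,i}$ apart. Their number is thus at most $1+z/a_{k,i}\le2z/a_{k,i}$.

Whether a visit is counted is known when it starts. Its duration is then either $0$ or a fresh sample of $\mathcal D_k$. So for any $\theta>0$, the running product over counted visits of
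$$\exp\big(\theta\min(\text{duration},b)-\theta\gamma_k(\theta,b)\big)$$
is a supermartingale. Markov's inequality gives
$$\mathbb P(V(t,z)>32z)\le\exp\left(-32\theta z+2\theta z\sum_{k:\,a_{k,i}\le z}\frac{\gamma_k(\theta,b)}{a_{k,i}}\right).\tag{10}$$

First take $\theta=\theta_1=\ln(1/\varepsilon)/(8z)$. Since $b\le z$, the load condition at $s=z$ bounds the sum by $4$. So (10) is at most $e^{-24\theta_1z}=\varepsilon^3$.

Next take $\theta=1/b$. Since $e^x\le1+2x$ on $[0,1]$,
$$\gamma_k(1/b,b)\le2\,\mathbb E\min(d_k,b)\le2\gamma_k(\theta_1,z).$$
The sum is now at most $8$, so (10) is at most $e^{-16\cdot2^n}$.

The weighted geometric mean of the two bounds, with weights $2/3$ and $1/3$, is $\varepsilon^2e^{-16\cdot2^n/3}$. Its sum over $n\ge1$ is less than $\varepsilon^2/100$. ∎

Propositions 1–3 give
$$\frac1T\int_0^T\mathbb P(E_t)\,dt\le\frac{B_{\mathbf a_0}(y)}{16}+\frac{\varepsilon^2}{100}.\tag{11}$$

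Finally, assume $A_{\ell,i}<\infty$, since otherwise (4) is trivial. Let $w=\delta_{\ell,i}+128b=256A_{\ell,i}+256y$. Outside $E_t$ we have $\sigma_\ell(t)\ge t-w$, and the monitor holds the newest packet of source $\ell$ generated by time $\sigma_\ell(t)$. In that case, $\Delta_\ell(t)>w+2y$ requires that $t>w+2y$ and that source $\ell$ generate nothing in $[t-w-2y,\,t-w]$. This has probability $e^{-2y/\mu_\ell}$. Adding it to (11) proves (4). ∎

## Appendix C: Proof of Theorem 4

Let $z_1=m$, $z_{g+1}=2^{z_g}$ and $Z=2z_m$. There is one source $(g,j)$ for each pair of integers with $1\le g\le m$ and $z_g\le j\le Z$. We call $g$ its *group*. The number of sources exceeds $mZ/2$.

Source $(g,j)$ has threshold $z_g$, tolerance $\exp(-2^j)$ and mean inter-generation time $2^{-Z}$. Its delay is $1$ with probability $p_{g,j}=\exp(-2^{j-z_g})$, and $0$ otherwise. The smallest tolerance is $\exp(-2^Z)$, so $\log^*(1/\varepsilon_{\min})=O(m)$.

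### A. Proof of (a)

Let $\Lambda=\ln(1/\varepsilon)$. The sources in question are those with $2^j\ge\Lambda$, so we may assume $\Lambda\le2^Z$. Conditions 1 and 2 hold because all thresholds exceed $1$.

For condition 3, we may assume $s\ge z_1$. Put $\theta=\Lambda/(8s)$. Then
$$\gamma_{g,j}(\theta,s)=\tfrac1\theta\ln\big(1+p_{g,j}(e^\theta-1)\big)\le\min\big(1,\,p_{g,j}e^\theta\big).$$

A source with $2^{j-z_g}\ge2\theta$ has effective delay at most $\exp(-2^{j-z_g-1})$. Within one group, these bounds sum to at most $2$. Such sources therefore contribute at most $\sum_g2/z_g\le1$ to (1).

Every other source has $\Lambda\le2^j<2^{z_g}\Lambda/(4s)$. Group $g$ has at most $z_g$ such sources, and has none unless $s<z_{g+1}$. The group appears in (1) only if $z_g\le s$. So at most one group contributes sources of this kind, and they contribute at most $1$. The sum in (1) is thus at most $2$.

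### B. Proof of (b)

Suppose that a policy has $F_{g,j}(cz_g)\le\exp(-2^j)$ for every source. Put $K=6c=(m-2)/2$. For $u>0$, define
$$W_{g,j}=\big[\,u+K(j-z_g),\ u+K(j-z_g/2)\,\big)\subset[u,u+KZ).$$
This window has length $3cz_g$. Call a transmission of source $(g,j)$ *forced* if it starts in $W_{g,j}$.

Let $M_n$ be the product of $\mathbf 1\{\text{delay}=1\}/p_{g,j}$ over the forced transmissions among the first $n$. While $M_n>0$, these transmissions start at least one time unit apart, so there are at most $KZ+1$ of them. Hence $M_n$ is a bounded martingale with mean $1$. Its limit is the density of a probability measure $\mathbb Q_u$, under which every forced transmission has delay $1$. In particular, there are at most $KZ+1$ forced transmissions, $\mathbb Q_u$-almost surely.

A forced transmission that starts at time $v$ contributes a factor of at most $\exp(2^{(v-u)/K})$. Let $\nu(t)$ be the number of transmissions started by time $t$, which is a stopping time of $(\mathcal G_n)$. Since $1-2^{-1/K}\ge1/(2K)$,
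$$\ln M_{\nu(t)}\le\sum_{r\ge0}2^{(t-u-r)/K}\le2K\cdot2^{(t-u)/K}.$$
For $t\in W_{g,j}$, the right side is at most $(m-2)2^{j-m/2}\le2^{j-1}$. The AoI at time $t$ is $\mathcal G_{\nu(t)}$-measurable. Therefore, for $t\in W_{g,j}$,
$$\mathbb Q_u(\Delta_{g,j}(t)>cz_g)\le\exp(2^{j-1})\,\mathbb P(\Delta_{g,j}(t)>cz_g).$$

Let $W'_{g,j}$ be the last $2cz_g$ time units of $W_{g,j}$. Apply (7) on $W_{g,j}$ with $a=cz_g$, take $\mathbb Q_u$-expectations and sum over the sources. This gives
$$KZ+1\ge\sum_{(g,j)}\left(2-\frac{\exp(2^{j-1})}{cz_g}\int_{W'_{g,j}}\mathbb P(\Delta_{g,j}(t)>cz_g)\,dt\right).$$
Average over $u\in(0,T]$ and let $T\to\infty$. The average of each summand has lower limit at least $2-2\exp(-2^{j-1})\ge1$. Hence $KZ+1>mZ/2$. But $KZ+1=mZ/2-Z+1$, which is a contradiction. ∎
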